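# Sharp Interface Locking Thresholds for Domain-Decomposed Gaussian Randomized Neural Networks in Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain-decomposed randomized neural networks represent a solution on $\mathbb R^d$ by independent near-field and far-field subnetworks, and their theory is stated in broken Sobolev norms. We study how close to conforming such networks can be. We consider $d\ge2$, tensor-product Gaussian features sampled uniformly from two fixed parameter boxes, and a fixed piecewise algebraic interface of degree $q$. With high probability, every nonzero network with $N$ neurons has a relative interface mismatch of at least $e^{-(1+\varepsilon)\Lambda_N}$, where
$$\Lambda_N\sim\frac1{2(d-1)}\Big(\frac{(d-1)!\,N}{2q}\Big)^{1/(d-1)}\log N .$$
For equal boxes and subnetworks of comparable size, this exponent is attained by spectrally accurate approximants, and such approximants can satisfy any $(1-\varepsilon)N$ prescribed homogeneous interface equations exactly. In that case, the exactly integrated least-squares method for a coercive elliptic equation converges with penalty $e^{(1-\varepsilon)\Lambda_N}$ and collapses to zero with penalty $e^{(1+\varepsilon)\Lambda_N}$. If the interface has an axis-parallel face on which the solution is nonzero, and the two ranges of a tangential weight are disjoint, convergence already fails at penalty $\exp(CN^{1/d}\log^2N)$.

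**Keywords.** Randomized neural networks; domain decomposition; unbounded domains; locking; lower bounds

## 1 Introduction

Solutions of partial differential equations on unbounded domains often behave differently near the origin and at large distances. Wang, Dang, Wang, and Guo [12] treat the two regimes with a domain-decomposed randomized neural network (DD-RaNN). One subnetwork acts on a bounded region and another on its exterior. Their hidden parameters are sampled independently and frozen, and the output coefficients solve a least-squares problem with a penalty on the interface jumps. Local extreme learning machines [4] use a similar coupling on bounded domains.

Independent sampling leaves the two subnetworks with no common trace space. The approximation theorems in [12] are accordingly stated in a broken norm. The error estimate for the practical loss [12, Corollary 5.20] assumes stability, and the choice of the penalty is left open. It is natural to ask how far these results can be strengthened toward conforming approximation.

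Interface and boundary conditions are usually enforced in one of two ways. The first is penalization. Zhang [14] shows that a large penalty is harmless when the trial space contains an accurate function satisfying the conditions. Without such a function, the method may lock in the sense of Babuška and Suri [1]. The second is to impose finitely many conditions exactly, as De Falco, Schiassi, and Calabrò [3] do for extreme learning machines.

The analysis of randomized networks has advanced recently. Hu and Wu [7] prove algebraic $L^2$ error bounds for interface problems, with bounded coefficients and fixed penalties. Ming and Yu [8] prove spectral convergence of random Fourier features on bounded domains, together with upper bounds for singular values of feature matrices. These works neither bound the interface mismatch from below nor treat approximation under exact interface constraints. We know of no earlier locking threshold for randomized networks.

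We obtain the following results for Gaussian features, fixed sampling boxes, and a fixed piecewise algebraic interface in dimension $d\ge2$.

- **A lower bound.** The relative mismatch is at least $e^{-(1+\varepsilon)\Lambda_N}$, whatever the output coefficients are (Theorem 3.3). The leading constant depends on the interface only through its algebraic degree.
- **A matching construction.** Suppose that the boxes overlap and neither subnetwork is too small. Let $N_0$ be the expected number of samples in the overlap. Spectral approximation persists under any $(1-\varepsilon)N_0$ prescribed homogeneous interface equations, and the mismatch can be reduced to $e^{-(1-\varepsilon)\Lambda_{N_0}}$ (Theorem 4.4 and Corollary 4.5). Both statements are sharp when $N_0/N\to1$.
- **Early locking under scale separation.** If a weight tangential to an axis-parallel face has disjoint ranges in the two subnetworks, a mismatch below $\exp(-CN^{1/d}\log^2N)$ forces both traces on that face to be nearly zero (Theorem 5.2).
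- **Consequences for the method.** An inverse estimate on the random trial space turns these bounds into convergence and divergence results for the exactly integrated least-squares method for coercive elliptic equations (Theorem 6.2). No discrete stability assumption or coefficient budget is needed.

Section 2 fixes the setting, and Section 3 proves the lower bound. Sections 4 and 5 treat overlapping and separated parameter ranges. Section 6 analyzes the least-squares solution and gives examples. Section 7 summarizes the results and their limits.

## 2 Domain-Decomposed Gaussian RaNN Framework

This section describes the interface and the trial spaces, and lists the polynomial inequalities used below.

### 2.1 Near–Far Decomposition

Let $d\ge2$, let $\Omega_1$ be a bounded Lipschitz domain with boundary $\Gamma$, and put $\Omega_2=\mathbb R^d\setminus\overline{\Omega_1}$. Let $\chi_l$ be the indicator function of $\Omega_l$. For $v=\chi_1v_1+\chi_2v_2$, set
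$$\|v\|_{\rm br}^2=\|v_1\|_{H^2(\Omega_1)}^2+\|v_2\|_{H^2(\Omega_2)}^2 .$$
Write $\mathcal Th=(h|_\Gamma,\partial_{\mathbf n}h|_\Gamma)\in Y:=L^2(\Gamma)^2$. The *mismatch* of $v$ is $[v]=\mathcal Tv_1-\mathcal Tv_2$, so $\|[v]\|_Y^2$ is the interface term of the practical loss in [12].

**Assumption 2.1 (Interface of degree $q$).** The interface lies in the zero set of a polynomial $P=\prod_iP_i$ of degree $q$. The factors $P_i$ are real, irreducible over $\mathbb C$, and pairwise non-proportional. For each $i$, there is a point of $\Gamma$ near which $\Gamma=\{P_i=0\}$ and $\nabla P_i\ne0$.

Spheres have $q=2$, and boundaries of boxes have $q=2d$. We define
$$J_N=\Big(\frac{(d-1)!\,N}{2q}\Big)^{1/(d-1)},\qquad \Lambda_N=\tfrac12J_N\log J_N .$$

### 2.2 Randomized Trial Spaces

Up to a constant factor, the feature $\prod_je^{-(w_jx_j+b_j)^2}$ equals
$$\phi_\theta(x)=\exp\Big(\sum_{j=1}^d(\mu_jx_j-\lambda_jx_j^2)\Big),\qquad \lambda_j=w_j^2,\quad \mu_j=-2w_jb_j .$$
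We allow either randomization strategy of [12], read coordinatewise and used in both subnetworks. In the first, $\theta=(w,b)$. In the second, $\theta=(w,y)$ and $b_j=-w_jy_j$. The sign-symmetric ranges of [12] reduce to $w_j\ge0$.

Fix nondegenerate compact boxes $\Theta_1,\Theta_2\subset[0,\infty)^d\times\mathbb R^d$. Split $\{1,\dots,N\}$ into sets $I_1,I_2$ of sizes $N_1,N_2$. Draw the parameters independently, with $\theta_k$ uniform in $\Theta_l$ for $k\in I_l$. The trial space $V_N$ consists of the networks
$$v=\chi_1v_1+\chi_2v_2,\qquad v_l=\sum_{k\in I_l}U_k\phi_{\theta_k},\qquad U\in\mathbb R^N .$$
We put $s_k=1$ on $I_1$ and $s_k=-1$ on $I_2$, so that $v_1-v_2=\sum_ks_kU_k\phi_{\theta_k}$.

All statements concern a sequence of sizes with $N\to\infty$. *With high probability* means with probability at least $1-CN^{-2}$ for all sufficiently large $N$. Constants $c,C>0$ may depend on the fixed data and on $\varepsilon$, but not on $N$ or on polynomial degrees.

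The next assumption is needed only for the positive results.

**Assumption 2.2 (Overlapping ranges).** The box $\Theta_0=\Theta_1\cap\Theta_2$ has nonempty interior, and $n:=\min(N_1,N_2)^{1/d}$ satisfies $n/\log N\to\infty$.

In this case we set
$$N_0=N_1\frac{|\Theta_0|}{|\Theta_1|}+N_2\frac{|\Theta_0|}{|\Theta_2|},\qquad\text{so that}\quad cN\le N_0\le N .$$
We have $N_0/N\to1$ if the boxes coincide, and also if $\Theta_1\subset\Theta_2$ and $N_2/N_1\to0$.

### 2.3 Polynomial Estimates

Let $B\subset\mathbb R^p$ be a fixed cube, and let $h$ be a polynomial of degree at most $\ell\ge1$. We use four known facts.

**(P1)** The quantities $\sup_B|h|$, $\|h\|_{L^2(B)}$, and the sum of the moduli of the Taylor coefficients of $h$ at any point of a fixed bounded set are comparable up to factors $C^\ell$.

**(P2)** (Remez inequality [2].) If $E\subset B$ has positive measure, then $\sup_B|h|\le(4p|B|/|E|)^\ell\sup_E|h|$.

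**(P3)** (Wongkew [13].) If $h\ne0$ is real and $\ell r\le1$, the points of $B$ within distance $r$ of its real zero set have measure at most $C\ell r$.

**(P4)** (Sadullaev [10].) Let $Z,Z'$ be compact subsets of an irreducible complex algebraic variety, with $Z$ non-pluripolar in that variety. Then $\sup_{Z'}|h|\le C^\ell\sup_Z|h|$.

Fix a cube $\Theta\supset\Theta_1\cup\Theta_2$, and let $\Theta^+$ be the union of the closed unit complex polydiscs centered in $\Theta$. The truncated feature
$$\phi_\theta^m(x)=\sum_{i=0}^m\frac1{i!}\Big(\sum_j(\mu_jx_j-\lambda_jx_j^2)\Big)^i=\sum_{|a|+|a'|\le m}\frac{(-\lambda)^a\mu^{a'}}{a!\,a'!}\,x^{2a+a'}\tag{2.1}$$
has degree at most $2m$ in $x$ and at most $3m$ in $\theta$. Under either strategy, distinct monomials in $(\lambda,\mu)$ become distinct monomials in $\theta$, multiplied by numbers of modulus at least one. On any fixed ball in $x$, the tail of the exponential series gives
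$$\|\phi_\theta-\phi_\theta^m\|_{C^2}\le C^mm^{-m},\qquad\theta\in\Theta^+ .\tag{2.2}$$

## 3 Lower Bound for the Interface Mismatch

In this section, Assumption 2.1 is in force and the two boxes are arbitrary. We first study polynomial traces and then turn to the random features.

### 3.1 Polynomial Cauchy Data

Let $Y_J=\{\mathcal Tp:\deg p\le J\}$.

**Lemma 3.1 (Polynomial lifting).** We have $\dim Y_J\sim2qJ^{d-1}/(d-1)!$. Every $g\in Y_J$ equals $\mathcal Tp$ for a polynomial $p$ of degree at most $J$ whose coefficients have absolute sum at most $C^J\|g\|_Y$. Any other polynomial with the same Cauchy data differs from $p$ by a multiple of $P^2$.

**Proof.** Rotate the coordinates and normalize so that $P$ is monic of degree $q$ in $x_d$. Multiples of $P^2$ have zero Cauchy data. After division by $P^2$, we may therefore write $g=\mathcal Tp$ with $\deg p\le J$ and $\deg_{x_d}p<2q$.

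For each $i$, choose a patch $\Gamma_i\subset\Gamma$ that is a closed cube in real-analytic coordinates on $\{P_i=0\}$. It is non-pluripolar in the complex zero set of $P_i$. By (P4) and Cauchy's estimate, a polynomial $h$ of degree at most $J+q$ has Lipschitz constant at most $C^J\sup_{\Gamma_i}|h|$ on $\Gamma_i$. Hence $\sup_{\Gamma_i}|h|\le C^J\|h\|_{L^2(\Gamma_i)}$. Applying these bounds to $p$ and to $\nabla P_i\cdot\nabla p$ gives
$$\sup_{\Gamma_i}(|p|+|\nabla p|)\le C^J\|g\|_Y .$$
By (P4), a bound of the same form holds for $p$ and $\partial_dp$ on each compact subset of the complex zero set of $P$.

Since $P$ is square-free, its discriminant in $x_d$ has no zero on some closed cube of points $x'\in\mathbb R^{d-1}$. Over this cube, Hermite interpolation at the $q$ distinct roots recovers $p(x',\cdot)$ with uniformly bounded constants. Thus $|p|\le C^J\|g\|_Y$ on a fixed cube in $\mathbb R^d$, and (P1) bounds the coefficients.

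In particular, $g=0$ implies $p=0$. The polynomial kernel of $\mathcal T$ therefore consists of the multiples of $P^2$, and $\dim Y_J=\binom{J+d}d-\binom{J+d-2q}d$ for $J\ge2q$. ∎

**Lemma 3.2 (Size of trace moments).** Let $J$ be sufficiently large, let $m\ge J$, and let $g\in Y_J$ have norm one. Then $G(\theta)=\langle g,\mathcal T\phi_\theta^m\rangle_Y$ satisfies
$$C^{-J}J^{-J/2}\le\sup_\Theta|G|\le C .$$
Moreover, $\sup_Q|G|\ge r^{4J}$ for every cube $Q\subset\Theta$ of side $r\le1/J$.

**Proof.** By (2.2), $|G|\le C$ on $\Theta^+$. Lemma 3.1 and the identity $\langle g,\mathcal Tp\rangle_Y=1$ give a monomial $x^\alpha$ with $|\alpha|\le J$ and $|\langle g,\mathcal Tx^\alpha\rangle_Y|\ge C^{-J}$. Write $\alpha=2a+a'$ with $a'\in\{0,1\}^d$, and note that $a!\le J^{J/2}$.

By (2.1), the polynomial $G_0(\theta)=\langle g,\mathcal T\phi^J_\theta\rangle_Y$, of degree at most $3J$, has a coefficient of modulus at least $C^{-J}J^{-J/2}$. By (P1), a bound of this form also holds for $\sup_\Theta|G_0|$, and for some Taylor coefficient of $G_0$ at each $\theta^0\in\Theta$. Since $|G-G_0|\le C^JJ^{-J}$ on $\Theta^+$, the first assertion follows. By Cauchy's estimate, $G$ has a Taylor coefficient at $\theta^0$ of order at most $3J$ and modulus at least $C^{-J}J^{-J/2}$.

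Take $\theta^0$ to be the center of $Q$, and let $G_1$ be the Taylor polynomial of $G$ of degree $5J$ there. Rescaling $Q$ and using (P1), we get
$$\sup_Q|G_1|\ge C^{-J}J^{-J/2}r^{3J}\ge C^{-J}r^{7J/2}.$$
Cauchy's estimate gives $\sup_Q|G-G_1|\le C^Jr^{5J}$. Since $r\le1/J$, the second assertion follows for large $J$. ∎

### 3.2 The Random Trace Operator

We estimate the distance from each trace to the span of the others, a standard device for random matrices [9]. A direct use of (P2) at failure probability $1/N$ loses a factor $N^{CJ}$, which would change the leading constant. We avoid this loss by comparing two expressions for a volume that contains additional deterministic points.

**Theorem 3.3 (Minimal mismatch).** Let Assumption 2.1 hold and let $\varepsilon>0$. With high probability, every $v\in V_N$ satisfies
$$\|U\|_1+\|v\|_{\rm br}\le e^{(1+\varepsilon)\Lambda_N}\|[v]\|_Y .$$

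**Proof.** Fix a small $\delta>0$ and put
$$J=\lceil(1+2\delta)J_N\rceil,\qquad J'=\lceil\delta J_N\rceil,\qquad D=\dim Y_{J'},\qquad\tau=N^{-18J'} .$$
By Lemma 3.1, $D\sim\delta^{d-1}N$ and $\dim Y_J\ge N+D$ for large $N$.

For $g\in Y_J$, let $G_g(\theta)=\langle g,\mathcal T\phi_\theta^J\rangle_Y$. These polynomials have degree at most $\ell=3J$. They form a space $W$, which we equip with the normalized $L^2(\Theta)$ norm. Lemma 3.2 and (P1) give
$$C^{-J}J^{-J/2}\|g\|_Y\le\|G_g\|\le C\|g\|_Y .\tag{3.1}$$
In particular, $\dim W=\dim Y_J$. Let $\Phi(\theta)\in W$ represent evaluation at $\theta$, so that $\|\Phi(\theta)\|\le C^J$ on $\Theta$. Define
$$F_k(\theta)=\operatorname{dist}\big(\Phi(\theta),\operatorname{span}\{\Phi(\theta_i):i\ne k\}\big).$$

*Step 1: a negative moment.* Let $X$ be a proper subspace of $W$, and choose a unit vector $G\perp X$. Then $\operatorname{dist}(\Phi(\theta),X)\ge|G(\theta)|$ and $\sup_\Theta|G|\ge1$. For $\theta$ uniform in either box, (P2) gives $\mathbb P(|G(\theta)|\le t^\ell)\le Ct$. Hence
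$$\mathbb E\,\operatorname{dist}(\Phi(\theta),X)^{-1/(2\ell)}\le C_1,\tag{3.2}$$
with $C_1\ge1$ independent of $X$ and $N$.

*Step 2: $F_k$ exceeds $\tau$ somewhere in each small cube.* Divide $\Theta$ into $N^{8d}$ congruent cubes, of side $r\asymp N^{-4}$, and fix one of them, $Q$. By Lemma 3.2 and (3.1),
$$\sup_Q|G_g|\ge N^{-17J'}\|G_g\|\qquad(g\in Y_{J'}).$$
Choose deterministic points $\xi_1,\dots,\xi_D\in Q$ successively. At stage $j$, take $g\in Y_{J'}$ such that $\|G_g\|=1$ and $G_g$ vanishes at the earlier points, and let $\xi_j$ maximize $|G_g|$ on $Q$. Each $\Phi(\xi_j)$ then has distance at least $N^{-17J'}$ from the span of its predecessors.

Let $\mathrm{Vol}$ be the volume of the parallelepiped spanned by all $\Phi(\xi_j)$ and all $\Phi(\theta_i)$ with $i\ne k$. In any ordering, it is the product of the distances of the vectors from the spans of their predecessors.

List the deterministic vectors first, and denote the distances of the random vectors by $\Delta_i$. Successive conditioning in (3.2) gives $\mathbb E\prod_i\Delta_i^{-1/(2\ell)}\le C_1^N$. By Markov's inequality, with probability at least $1-e^{-N}$,
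$$\mathrm{Vol}\ge N^{-17J'D}(eC_1)^{-2\ell N}.$$
Listing the random vectors first gives $\mathrm{Vol}\le C^{JN}(\sup_QF_k)^D$. Since $JN/D=O(J')$, we conclude that
$$\sup_QF_k\ge N^{-17J'}C^{-JN/D}>\tau$$
for large $N$. This holds for all the cubes except with probability $N^{8d}e^{-N}$.

*Step 3: $F_k$ exceeds $\tau$ at the sample.* Condition on parameters $\theta_i$, $i\ne k$, for which Step 2 holds. The function $F_k^2-\tau^2$ is a polynomial of degree at most $2\ell$, and it is positive somewhere in every cube. Every point of $\Theta$ with $F_k\le\tau$ therefore lies within distance $\sqrt{2d}\,r$ of its zero set. By (P3), these points have measure at most $CJr\le CN^{-3}$. A union bound shows that, with high probability, $F_k(\theta_k)>\tau$ for all $k$.

*Step 4: recovery of the coefficients.* For each $k$, there is now a unit vector $G_{g_k}\in W$ that vanishes at the other samples and exceeds $\tau$ at $\theta_k$. Pair $g_k$ with $\sum_is_iU_i\mathcal T\phi^J_{\theta_i}$. By (3.1) and (2.2),
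$$\tau|U_k|\le C^JJ^{J/2}\big(\|[v]\|_Y+C^JJ^{-J}\|U\|_1\big).$$
Here
$$\log\tau^{-1}=(36(d-1)\delta+o(1))\Lambda_N,\qquad\log J^{J/2}=(1+2\delta+o(1))\Lambda_N .$$
Sum over $k$. If $36d\delta<1$, the term containing $\|U\|_1$ on the right can be absorbed, and
$$\|U\|_1\le e^{(1+36d\delta)\Lambda_N}\|[v]\|_Y$$
for large $N$.

Finally, $\|\phi_\theta\|_{H^2(\mathbb R^d)}\le C\prod_jw_j^{-1/2}$, and with high probability all sampled weights exceed $N^{-3}$. Thus $\|v\|_{\rm br}\le N^C\|U\|_1$. Choosing $36d\delta<\min(1,\varepsilon)$ completes the proof. ∎

In particular, zero is the only conforming network on this event. Finitely many of the collocation equations in [12] already force the same conclusion.

**Proposition 3.4 (Complete locking).** Fix $N_c$ distinct points of $\Gamma$ at which the normal exists. If $2N_c\ge N$, then almost surely zero is the only network whose value and normal derivative match at all these points.

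**Proof.** The values and normal derivatives of $\phi_\theta$ at these points are $2N_c$ real-analytic functions of $\theta$. By (2.1), a linear relation among them would hold for every polynomial in place of $\phi_\theta$, so they are linearly independent. A sampled column of the interface matrix therefore lies in any given proper subspace of $\mathbb R^{2N_c}$ with probability zero. By induction, the $N$ columns are almost surely independent. ∎

## 4 Nearly Conforming Approximation for Overlapping Parameter Ranges

We now show that almost all neurons in the overlap can be spent on interface equations. Let $h_\alpha$ be the $L^2$-normalized Hermite functions, and set
$$\mathcal H_j=\operatorname{span}\{h_\alpha:|\alpha|\le j\},\qquad\mathcal E_j(u)=\operatorname{dist}_{H^2(\mathbb R^d)}(u,\mathcal H_j).$$
For every $u\in H^2(\mathbb R^d)$, we have $\mathcal E_j(u)\to0$ as $j\to\infty$.

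### 4.1 Auxiliary Estimates

The first lemma combines a maximal-volume basis with the sample-compression argument of Littlestone and Warmuth; see [5].

**Lemma 4.1 (Bounded reproduction).** Let $F$ be a Borel map into $\mathbb R^D$, and let $\theta_1,\dots,\theta_m$ be independent with law $\nu$, where $m>D$. Let $E$ be the set of $\theta$ such that $F(\theta)=\sum_ka_kF(\theta_k)$ for some $a\in[-1,1]^m$. Then
$$\mathbb P(\nu(E)\le t)\le\binom mDt^{m-D}.$$

**Proof.** Among the sampled vectors, choose a basis of their span with maximal volume. By Cramer's rule, every sampled vector has coordinates in $[-1,1]$ in this basis. Enlarge its index set to a set $S$ of size $D$. Then all samples lie in the set $E_S\subset E$ defined using only the indices in $S$.

For a fixed $S$, condition on the samples indexed by $S$. The probability that $\nu(E_S)\le t$ and all other samples lie in $E_S$ is at most $t^{m-D}$. Sum over $S$. ∎

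The second lemma is a known form of propagation of smallness [11]. We include a short proof.

**Lemma 4.2 (Propagation of smallness).** Let $\mathcal F$ be a locally bounded family of holomorphic functions on a domain $\mathcal O\subset\mathbb C^p$. Let $B\subset\mathcal O\cap\mathbb R^p$ and $Z\subset\mathcal O$ be compact, and let $t>0$. There are $C,\kappa>0$ such that
$$\sup_Z|G|\le C(\sup_E|G|)^\kappa$$
for all $G\in\mathcal F$ and all $E\subset B$ with $|E|\ge t$.

**Proof.** Cover $B$ by grid cubes of small side $r$. One of them, $Q$, satisfies $|E\cap Q|\ge ct|Q|$, with $c$ independent of $r$. On the concentric polydisc $\Delta$ of radius $r$, the Taylor polynomial of $G$ of degree $k\ge1$ has error at most $(Ar)^k$. Enlarging $A$, still independently of $r$, we obtain from (P1) and (P2)
$$\sup_\Delta|G|\le2A^k\big(\sup_E|G|+(Ar)^k\big).$$
Fix $r\le1/(2A^2)$ and optimize over $k$. This proves the claim on $\Delta$. Hadamard's three-circle inequality along finite chains of balls extends it to $Z$. ∎

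**Lemma 4.3 (Hermite expansions).**

(i) If $\lambda$ ranges over a compact subset of $(0,\infty)^d$ and $\mu$ over a bounded subset of $\mathbb C^d$, the Hermite expansion of $\phi$ truncated at degree $j$ has $H^2(\mathbb R^d)$ error at most $Ce^{-cj}$.

(ii) In one variable, $h_k=\sum_{j\le k}a_{kj}x^je^{-x^2/2}$ with $|a_{kj}|\,\lfloor j/2\rfloor!\le3^{k/2}$.

**Proof.** In one variable, the Hermite generating function gives
$$\sum_k\frac{z^k}{\sqrt{k!}}\int\phi\,h_k\,dx=C_\lambda\exp\Big(\frac{(\mu+\sqrt2z)^2}{4\lambda+2}-\frac{z^2}2\Big).$$
Since $|1-2\lambda|<1+2\lambda$, this is bounded by $Ce^{\kappa|z|^2/2}$ with a uniform $\kappa\in(0,1)$. Cauchy's estimate on $|z|^2=k/\kappa$ gives $|\int\phi h_k|\le C(k+1)^{1/4}\kappa^{k/2}$. Take products and use $\|h_\alpha\|_{H^2}\le C(1+|\alpha|)$ to obtain (i).

The nonzero coefficients in (ii) have $k=j+2i$ and $|a_{kj}|=\pi^{-1/4}2^{j-k/2}\sqrt{k!}/(j!\,i!)$. The inequalities $\lfloor j/2\rfloor!\le\sqrt{j!}$ and $i!\ge2^{-i}\sqrt{(2i)!}$ give
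$$|a_{kj}|\,\lfloor j/2\rfloor!\le\Big(2^j\binom kj\Big)^{1/2}\le3^{k/2}.\qquad∎$$

### 4.2 Approximation under Exact Interface Equations

**Theorem 4.4 (Constrained approximation).** Let Assumption 2.2 hold and let $0<\varepsilon<1$. Let $\mathcal C:C^1(\overline{\Omega_1})\to\mathbb R^K$ be a deterministic bounded linear map with $K\le(1-\varepsilon)N_0$. With high probability, for every $u\in H^2(\mathbb R^d)$ there is $v\in V_N$ such that
$$\mathcal C(v_1-v_2)=0,\qquad\|u-v\|_{\rm br}\le\mathcal E_{cn}(u)+e^{-cn}\|u\|_{H^2},\qquad\|U\|_1\le e^n\|u\|_{H^2}.$$
The constants do not depend on $\mathcal C$.

**Proof.** Call a network *admissible* if $\mathcal C(v_1-v_2)=0$. Choose a box $\Theta_*\subset\Theta_0$ on which all weights are bounded away from zero, with $|\Theta_*|\ge(1-\varepsilon/4)|\Theta_0|$. We use only the samples in $\Theta_*$.

By Chernoff's bound, with high probability subnetwork $l$ has at least $(1-\varepsilon/2)N_l|\Theta_0|/|\Theta_l|$ such samples. Conditionally on their indices, they are independent with the uniform law $\nu$ on $\Theta_*$. Reserve $m_0=\lfloor c_1n^d\rfloor$ of them from each subnetwork. If $c_1$ is small, the others form a pool of size $m$ with $m-K\ge\varepsilon N_0/4\ge cm$.

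*Step 1: the pool corrects the interface equations.* Apply Lemma 4.1 to the pool and to $F(\theta)=\mathcal C\phi_\theta$. For a small constant $t>0$,
$$\binom mKt^{m-K}\le\Big(\frac{emt}{m-K}\Big)^{m-K}\le2^{-(m-K)} .$$
With high probability, there is therefore a set $E_0$ with $\nu(E_0)>t$ on which
$$\mathcal C\phi_\theta=\sum_{k\in\rm pool}a_k(\theta)\,\mathcal C\phi_{\theta_k},\qquad|a_k(\theta)|\le1 .$$
Choose the vector $a(\theta)$ of least Euclidean norm with these properties; it is a Borel function of $\theta$. With $l(k)$ denoting the subnetwork of sample $k$, define on $E_0$
$$z_\theta=\sum_{k\in\rm pool}a_k(\theta)s_k\chi_{l(k)}\phi_{\theta_k},\qquad\psi_\theta^1=\chi_1\phi_\theta-z_\theta,\qquad\psi_\theta^2=\chi_2\phi_\theta+z_\theta .$$
Put $\psi_\theta^l=0$ outside $E_0$. If $\theta$ is a reserved sample of subnetwork $l$, then $\psi^l_\theta$ is an admissible network with $\|U\|_1\le N$. Moreover, the corrections cancel:
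$$\psi_\theta^1+\psi_\theta^2=\phi_\theta\qquad(\theta\in E_0).\tag{4.1}$$

*Step 2: the reserved samples reproduce many global features.* Condition on the pool and let $j=\lfloor c_2n\rfloor$. Replace each feature in $\psi_\theta^l$ by its Hermite truncation of degree $j$, and call the result $F^l(\theta)$. By Lemma 4.3(i),
$$\|\psi_\theta^l-F^l(\theta)\|_{\rm br}\le CNe^{-cj}.$$
The map $F^l$ takes values in $\chi_1\mathcal H_j+\chi_2\mathcal H_j$, which has dimension $D\le2(j+1)^d$. If $c_2$ is small, then $\binom{m_0}D(1-t/4)^{m_0-D}\le e^{-cm_0}$.

Apply Lemma 4.1 to $F^l$ and the reserved samples of subnetwork $l$. With high probability, it gives sets $E_1,E_2$ with $\nu(E_l)>1-t/4$. Hence $E=E_0\cap E_1\cap E_2$ has $\nu(E)\ge t/2$. For $\theta\in E$, use the reproducing coefficients with $\psi^l_{\theta_k}$ in place of $F^l(\theta_k)$, and sum over $l$. By (4.1), this gives an admissible network $v_\theta$ with
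$$\|\phi_\theta-v_\theta\|_{\rm br}\le CN^2e^{-cj},\qquad\|U\|_1\le N^2 .\tag{4.2}$$

*Step 3: continuation in the parameters.* On the complexified broken space, define the seminorm
$$\mathcal N(h)=\min\big\{\|h-v\|_{\rm br}+e^{-n}\|U\|_1:\ v\text{ admissible},\ U\in\mathbb C^N\big\}\le\|h\|_{\rm br}.$$
Since $n/\log N\to\infty$, (4.2) gives $\mathcal N(\phi_\theta)\le e^{-cn}$ on $E$.

The feature is a holomorphic $H^2(\mathbb R^d)$-valued function of $(\lambda,\mu)$ on $\{\operatorname{Re}\lambda_i>0\text{ for all }i\}$. The map $\theta\mapsto(\lambda,\mu)$ is a diffeomorphism on $\Theta_*$, so the image of $E$ has measure at least $c$. Apply Lemma 4.2 to the functions obtained by evaluating linear functionals dominated by $\mathcal N$ on $\phi$. Their local bounds do not depend on the samples or on $\mathcal C$. By the Hahn–Banach theorem,
$$\mathcal N(\phi)\le Ce^{-c_3n}\qquad\text{whenever all }|\lambda_i-\tfrac12|\le\tfrac14\text{ and }|\mu_i|\le1 .$$

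For $\alpha=2a+a'$ with $a'\in\{0,1\}^d$, the function $x^\alpha e^{-|x|^2/2}$ equals $\pm\partial_\lambda^a\partial_\mu^{a'}\phi$ at the center of this polydisc. Cauchy's formula and Lemma 4.3(ii) give
$$\mathcal N(x^\alpha e^{-|x|^2/2})\le C4^{|a|}a!\,e^{-c_3n},\qquad\mathcal N(h_\alpha)\le C^{|\alpha|+1}e^{-c_3n}.$$
For a sufficiently small $c>0$, it follows that $\mathcal N(p)\le e^{-cn}\|p\|_{L^2}$ for all $p\in\mathcal H_{cn}$.

Let $p$ be the $H^2$-orthogonal projection of $u$ onto $\mathcal H_{cn}$. The real part of a minimizer in $\mathcal N(p)$ has the required properties. ∎

When $N_0/N\to1$, Theorem 4.4 and Proposition 3.4 give an abrupt transition. Exact matching at $(1-\varepsilon)N/2$ interface points preserves spectral approximation, while exact matching at $\lceil N/2\rceil$ points leaves only zero.

**Corollary 4.5 (Attainable mismatch).** Let Assumptions 2.1 and 2.2 hold and let $0<\varepsilon<1$. With high probability, for every $u\in H^2(\mathbb R^d)$ there is $v\in V_N$ with
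$$\|u-v\|_{\rm br}\le\mathcal E_{cn}(u)+e^{-cn}\|u\|_{H^2},\qquad\|[v]\|_Y\le e^{-(1-\varepsilon)\Lambda_{N_0}}\|u\|_{H^2}.$$

**Proof.** Let $m=\lfloor(1-\varepsilon/2)J_{N_0}/2\rfloor$. By Lemma 3.1, $\dim Y_{2m}\le(1-\varepsilon/4)N_0$ for large $N$. Apply Theorem 4.4 with the constraints $[v]\perp Y_{2m}$. Since $\mathcal T\phi_\theta^m\in Y_{2m}$, (2.2) gives
$$\|[v]\|_Y=\operatorname{dist}([v],Y_{2m})\le C^mm^{-m}e^n\|u\|_{H^2}.$$
Finally, $m\log m\sim(1-\varepsilon/2)\Lambda_{N_0}$ and $m+n=o(\Lambda_{N_0})$. ∎

## 5 Early Locking for Separated Parameter Ranges

One might give the near-field subnetwork only narrow features and the far-field subnetwork only wide ones. In this section, we show that the conclusions of Section 4 then fail on a flat interface. The reason is Hardy's uncertainty principle [6], whose Phragmén–Lindelöf argument we adapt to a finite disc.

**Lemma 5.1 (A local Hardy estimate).** Let $A,\sigma>0$. Suppose that $F$ is entire, that $|F|\le e^{AR^2}$ on $|z|\le R$, and that $|F(z)|\le e^{-\sigma|z|^2}$ on the real and imaginary diameters of this disc. Then $|F|\le e^{-cR^2}$ on $|z|\le cR$, where $c=c(A,\sigma)>0$.

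**Proof.** Map the first quadrant of the disc onto the upper half of the unit disc by $t=(z/R)^2=\rho e^{i\varphi}$. Consider the bounded harmonic functions
$$H(t)=\operatorname{Im}\big(t\log(-it)\big)=\rho\big(\sin\varphi\log\rho+(\varphi-\tfrac\pi2)\cos\varphi\big),\qquad\omega(t)=\frac2\pi\arg\frac{1+t}{1-t}.$$
On the diameter, $H=-\pi|t|/2$ and $\omega=0$. On the arc, $H\ge-\pi/2$ and $\omega=1$. The maximum principle gives
$$R^{-2}\log|F|\le\frac{2\sigma}\pi H+(A+\sigma)\omega .$$
For $\rho\le1/2$, we have $\omega\le2\rho\sin\varphi$. Also, $(\varphi-\pi/2)\cos\varphi\le-\cos^2\varphi$. For a sufficiently small fixed $\rho$, the right-hand side is therefore at most
$$-\frac{2\sigma\rho}\pi(\sin\varphi+\cos^2\varphi)\le-\frac{2\sigma\rho}\pi .$$
The same bound holds in the other quadrants. Apply the maximum principle on $|z|\le\sqrt\rho R$. ∎

**Theorem 5.2 (Early locking).** Suppose that $\Gamma$ contains a $(d-1)$-dimensional cube $\Sigma$ in a hyperplane $x_d=M$, and that the ranges of $w_1$ in $\Theta_1$ and $\Theta_2$ are disjoint. Put $L=N^{1/d}\log N$. There are constants $C_*,C_{**}$ such that, with high probability, every $v\in V_N$ satisfies
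$$\|v_1\|_{L^2(\Sigma)}\le e^{-L}\|v\|_{\rm br}+e^{C_*L\log N}\|v_1-v_2\|_{L^2(\Sigma)} .\tag{5.1}$$
On the same event, if $v_1-v_2$ is orthogonal in $L^2(\Sigma)$ to all polynomials of degree at most $C_{**}L$, then $\|v_1\|_{L^2(\Sigma)}\le2e^{-L}\|v\|_{\rm br}$.

**Proof.** We begin with an extension estimate. Let $h$ be $v_1$, $v_2$, or $v_1-v_2$, and let $B$ be $\Sigma$ or a fixed cube in $\mathbb R^d$. For $z$ in the complex affine hull of $B$, with $|z|\le R$ and $1\le R^2\le m$, we have
$$|h(z)|\le(C_0R^2)^m\big(\|h\|_{L^2(B)}+m^{-m}\|U\|_1\big).\tag{5.2}$$
Indeed, replace each feature by $\phi_\theta^m$. By (P1) and (2.2), the resulting polynomial of degree at most $2m$ obeys this bound. The remainder is at most $\|U\|_1e^{CR^2}(CR^2)^m/m!$, which also obeys it.

*Step 1: the volume norm controls the coefficients.* Let $j=\lceil N^{1/d}\rceil$ and fix $k$. Since $(j+1)^d>N$, there is a functional
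$$\mathcal Dh=\sum_{\alpha\in\{0,\dots,j\}^d}a_\alpha\partial^\alpha h(0),\qquad\sum_\alpha|a_\alpha|=1,$$
that depends only on the other samples and annihilates their features.

The polynomial $\mathcal D\phi_\theta$ has degree at most $3dj$ in $\theta$. As a polynomial in $(\lambda,\mu)$, it contains $\mu^\alpha$ with coefficient $a_\alpha$. By (P1) and (P2), $|\mathcal D\phi_{\theta_k}|\ge e^{-CL}$ except with probability $N^{-3}$. Since $\mathcal Dv_l=U_k\mathcal D\phi_{\theta_k}$ for $k\in I_l$, a union bound and Cauchy's estimate give
$$\|U\|_1\le e^{CL}\max_l\sup_{|z|\le\sqrt d}|v_l(z)| .$$
Apply (5.2) with a cube $B\subset\Omega_l$, $R=\sqrt d$, and $m=\lceil L\rceil$. Absorbing the coefficient term, we obtain
$$\|U\|_1\le e^{C_1L}\|v\|_{\rm br}.\tag{5.3}$$

*Step 2: decay on two axes.* By the triangle inequality, it suffices to prove (5.1) for either trace. We may thus assume that $\lambda_1\ge\lambda_*+2\sigma$ on $\Theta_1$ and $\lambda_1\le\lambda_*-2\sigma$ on $\Theta_2$, for some $\lambda_*,\sigma>0$.

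Take $m=\lceil A_0L\rceil$ and $R^2=m/C_0$, where $C_0\ge1$ and $A_0$ is chosen below. Fix $x\in\Sigma$ and regard $v_l(z,x_2,\dots,x_d)$ as a function of $z\in\mathbb C$. For large $N$, (5.2) gives
$$|v_1-v_2|\le S:=m^m\|v_1-v_2\|_{L^2(\Sigma)}+\|U\|_1\qquad(|z|\le R/2).$$

Put $F(z)=e^{\lambda_*z^2}v_1(z,x_2,\dots,x_d)$. Then $|F(z)|\le CSe^{C|z|^2}$ everywhere. On the real axis, the lower bound for $\lambda_1$ on $\Theta_1$ gives $|F(z)|\le CSe^{-\sigma|z|^2}$. On the imaginary axis, $|v_2|\le CSe^{(\lambda_*-2\sigma)|z|^2}$. Since $|v_1|\le|v_2|+S$, the same decay of $F$ holds there for $|z|\le R/2$.

Lemma 5.1 now gives $|v_1(x)|\le CSe^{-c_4m}$, with $c_4>0$ independent of $A_0$ and $x$. Choose $c_4A_0\ge C_1+2$. Then (5.1) follows from (5.3) and $m^m\le e^{CL\log N}$.

*Step 3: moment equations.* If $v_1-v_2$ is orthogonal on $\Sigma$ to all polynomials of degree at most $2m'$, then (2.2) and (5.3) give
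$$\|v_1-v_2\|_{L^2(\Sigma)}\le(C/m')^{m'}e^{C_1L}\|v\|_{\rm br}.$$
Take $m'$ to be a sufficiently large multiple of $L$, rounded up, and substitute in (5.1). ∎

Thus $O(L^{d-1})=o(N)$ exact equations already prevent the approximation of any function with nonzero trace on $\Sigma$.

**Remark 5.3.** When $N_1\asymp N_2$, the exponent $L\log N$ in (5.1) is optimal up to the factor $\log^2N$. To see this, apply Steps 2 and 3 of the proof of Theorem 4.4 to $\chi_l\phi_\theta$ for each subnetwork separately, with no constraints and $z_\theta=0$. No overlap is needed. Every $p\in\mathcal H_{cn}$ is then approximated in the broken norm with relative error $Ce^{-cN^{1/d}}$, and the trace theorem bounds the mismatch by a quantity of the same form.

## 6 Least-Squares Error Analysis and Examples

We apply the preceding results to
$$\mathcal Gu:=-\nabla\cdot(\beta\nabla u)+\gamma u=f\quad\text{in }\mathbb R^d,$$
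where $\beta\in W^{1,\infty}(\mathbb R^d)$ and $\gamma\in L^\infty(\mathbb R^d)$ are bounded below by a positive constant. Then $\mathcal G:H^2(\mathbb R^d)\to L^2(\mathbb R^d)$ is an isomorphism. For $\eta>0$, let $u_\eta$ minimize
$$\mathcal L_\eta(v)=\sum_{l=1}^2\|\mathcal Gv_l-f\|_{L^2(\Omega_l)}^2+\eta^2\|[v]\|_Y^2$$
over all of $V_N$. The minimizer is unique on the event of Theorem 3.3.

### 6.1 Stability and the Critical Penalty

The discussion after [12, Corollary 5.20] notes that $L^2(\Gamma)$ penalties need an additional estimate, such as an inverse inequality, to control stronger norms. Theorem 3.3 supplies one.

**Lemma 6.1 (Discrete stability).** Let Assumption 2.1 hold. Put $A_N=J_N^{3/2}$ if $\Gamma$ is a sphere, and $A_N=C^{J_N}$ with a sufficiently large $C$ otherwise. With high probability, for all $f\in L^2(\mathbb R^d)$, $v\in V_N$, and $\eta>0$,
$$\|u-v\|_{\rm br}\le C(1+A_N/\eta)\,\mathcal L_\eta(v)^{1/2}.$$

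**Proof.** Let $m=\lceil J_N\rceil$ and write $v_1-v_2=p+h$, where $p=\sum_ks_kU_k\phi^m_{\theta_k}$. By (2.2) and Theorem 3.3 with $\varepsilon=1/2$,
$$\|h\|_{C^2(\overline{\Omega_1})}\le e^{-(2+o(1))\Lambda_N}\|U\|_1\le\|[v]\|_Y .$$
In particular, $\|\mathcal Tp\|_Y\le C\|[v]\|_Y$.

There is a function $\tilde p$ such that $\chi_1(p-\tilde p)\in H^2(\mathbb R^d)$ and $\|\tilde p\|_{H^2(\Omega_1)}\le CA_N\|\mathcal Tp\|_Y$. In general, this follows from Lemma 3.1. On a sphere, $\mathcal Tp$ is a pair of spherical polynomials of degree at most $2m$. Its $H^{3/2}\times H^{1/2}$ norm is at most $Cm^{3/2}\|\mathcal Tp\|_Y$, and the trace theorem provides $\tilde p$.

The function $\tilde v=v-\chi_1(\tilde p+h)=v_2+\chi_1(p-\tilde p)$ belongs to $H^2(\mathbb R^d)$, and $\|v-\tilde v\|_{\rm br}\le CA_N\|[v]\|_Y$. The claim follows from $\|u-\tilde v\|_{H^2}\le C\|f-\mathcal G\tilde v\|_{L^2}$. ∎

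**Theorem 6.2 (Penalty thresholds).** Let Assumption 2.1 hold and let $0<\varepsilon<1$. With high probability, the following statements hold for all $f\in L^2(\mathbb R^d)$.

(a) If $\eta\ge e^{(1+\varepsilon)\Lambda_N}$, then $\|u_\eta\|_{\rm br}\le e^{-\varepsilon\Lambda_N/2}\|f\|_{L^2}$.

(b) If Assumption 2.2 holds and $0<\eta\le e^{(1-\varepsilon)\Lambda_{N_0}}$, then
$$\|u-u_\eta\|_{\rm br}\le C(1+A_N/\eta)\big(\mathcal E_{cn}(u)+e^{-cn}\|u\|_{H^2}\big).$$

(c) Under the hypotheses of Theorem 5.2, if $\log\eta\ge(C_*+1)N^{1/d}\log^2N$, then
$$\|u-u_\eta\|_{\rm br}\ge c\|u\|_{L^2(\Sigma)}-Ce^{-L}\|f\|_{L^2}.$$

**Proof.** Comparison with $v=0$ gives $\|[u_\eta]\|_Y\le\|f\|_{L^2}/\eta$. Theorem 3.3 with $\varepsilon/2$ then proves (a).

For (b), take $v$ from Corollary 4.5 with $\varepsilon/2$. Its penalty term satisfies
$$\eta\|[v]\|_Y\le e^{-\varepsilon\Lambda_{N_0}/2}\|u\|_{H^2}\le e^{-n}\|u\|_{H^2}.$$
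Use $\mathcal L_\eta(u_\eta)\le\mathcal L_\eta(v)$ and Lemma 6.1.

For (c), the trace theorem and (5.1) give
$$\|u\|_{L^2(\Sigma)}\le C\|u-u_\eta\|_{\rm br}+e^{-L}\big(\|u_\eta\|_{\rm br}+\|f\|_{L^2}\big).$$
Insert $\|u_\eta\|_{\rm br}\le\|u-u_\eta\|_{\rm br}+C\|f\|_{L^2}$. ∎

Since $\log A_N=o(\Lambda_{N_0})$, part (b) gives convergence for every $f\in L^2$ throughout the nonempty range $A_N\le\eta\le e^{(1-\varepsilon)\Lambda_{N_0}}$. If $N_0/N\to1$, parts (a) and (b) identify the critical penalty as $e^{(1+o(1))\Lambda_N}$.

### 6.2 Examples

The following examples are applications of Theorem 6.2 and involve no computation.

**Example 6.3.** Take the data of [12, Example 6.4]: $d=3$, $\beta=\gamma=1$, a sphere of radius $5$, the second strategy with scales $r_1=2$ and $r_2=10$, and
$$u(x)=e^{-|x|^2}\sin(x_1+x_2+x_3).$$
Here $\Theta_1\subset\Theta_2$, and Lemma 4.3(i) gives $\mathcal E_j(u)\le Ce^{-cj}$. Let the far-field size, which is fixed in [12], grow so that $N_2/N_1\to0$ and $N_2/\log^3N\to\infty$. With high probability,
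$$\|u-u_\eta\|_{\rm br}\le Ce^{-cN_2^{1/3}}\qquad\text{for }1\le\eta\le N^{(1-\varepsilon)\sqrt{N/32}},$$
whereas $u_\eta\to0$ for $\eta\ge N^{(1+\varepsilon)\sqrt{N/32}}$.

**Example 6.4.** Let $d=2$, $N_1=N_2$, and $u=e^{-|x|^2}$. For equal sampling boxes, the critical penalty is $N^{(1+o(1))N/8}$ on a circle and $N^{(1+o(1))N/16}$ on a square, regardless of their sizes. On an axis-parallel square, now sample the near-field weights from $[2,3]$ and the far-field weights from $[0,1]$. Convergence then fails already for $\eta\ge\exp(C\sqrt N\log^2N)$.

## 7 Summary

We have determined how far the broken approximation theory of [12] can be strengthened toward conformity, for Gaussian features on fixed piecewise algebraic interfaces. With high probability, the relative mismatch of every nonzero network is at least $e^{-(1+\varepsilon)\Lambda_N}$. When almost all samples lie in a common parameter range and neither subnetwork is too small, spectrally accurate networks attain this exponent, and it is also the exponent of the critical penalty. Disjoint tangential weight ranges on an axis-parallel face lower the power of $N$ from $1/(d-1)$ to at most $1/d$, up to logarithms.

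The results assume exact integration and exact arithmetic. The critical penalties are far larger than those used in floating-point computations, so they describe limits of the trial space rather than recommended settings. For partially overlapping boxes, our bounds determine the order $N^{1/(d-1)}\log N$ of the exponent but leave its constant open. Non-algebraic interfaces and other activations, including $\tanh$, are not covered.
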